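# Bounding the Risk of Surrogate-Guided Offline Optimization via a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline optimizers often search for good designs by following the gradient of a learned surrogate. Hoang et al. (2024) bounded the resulting change in performance by an explicit multiple of the surrogate's worst-case gradient error. Their proof restarts the target search along the surrogate's path, controls the restarts with a stability lemma, and combines them in a second induction. We prove the same theorem, under the same hypotheses, with one short induction and no lemmas. The argument is a pared-down form of the classical error recursion for Euler's method. We also show that the recursion yields the best possible constant, and we derive a companion bound for value matching from it.

## 1. Introduction

When evaluating a molecule or a material requires a laboratory experiment, a designer may have to work from past measurements alone. This setting is known as *offline optimization* (Trabucco et al., 2022). A common approach fits a surrogate to the measurements and runs gradient ascent on it. An error in the surrogate's gradient then displaces the search, and later steps can amplify the displacement.

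The main theorem of Hoang et al. (2024, Theorem 3.2) quantifies this effect. Suppose the target is $\ell$-Lipschitz and $\mu$-smooth, and the surrogate's gradient error is at most $\varepsilon$. After $m$ steps of size $\lambda$, the searches guided by the target and by the surrogate reach target values that differ by at most $m\lambda\ell(1+\lambda\mu)^{m-1}\varepsilon$. This guarantee motivates their gradient matching algorithm, MATCH-OPT.

We ask two questions about it. *First*, how little is needed to prove it? *Second*, does a short proof give up any precision?

**Contributions.** Our answers are as follows.

**1.** We prove the theorem at full strength by one induction on the distance between the two searches (Section 3, with the complete proof in Appendix A). The underlying recursion is classical and is credited in Section 5. Our observation is that it replaces the entire original argument and does not even need to be unrolled.

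**2.** We give a target and a surrogate for which the recursion and the final Lipschitz estimate both hold with equality. This determines the optimal constant in the theorem (Section 3).

**3.** We obtain a bound involving both value and gradient errors from the same distance estimate, with no further induction (Section 4).

## 2. Background and Problem Setup

**Target Function.** Let $g$ be a differentiable function on a design space $\mathfrak X\subseteq\mathbb R^n$, with maximizer $\mathbf x_*$. We call $g$ *$\ell$-Lipschitz* and *$\mu$-smooth* if, for all $\mathbf u,\mathbf v\in\mathfrak X$,

$$
|g(\mathbf u)-g(\mathbf v)|\le \ell\,\|\mathbf u-\mathbf v\|,
\qquad
\|\nabla g(\mathbf u)-\nabla g(\mathbf v)\|\le \mu\,\|\mathbf u-\mathbf v\|. \tag{1}
$$

**Surrogate Model.** The surrogate $g_\phi$ is any differentiable function on $\mathfrak X$. It need not satisfy either condition in Eq. (1). Its gradient error is

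$$
\varepsilon\triangleq\sup_{\mathbf x}\|\nabla g(\mathbf x)-\nabla g_\phi(\mathbf x)\|. \tag{2}
$$

We take $\varepsilon$ to be finite, since the bounds below are otherwise vacuous.

**Gradient-based Search.** Fix $m\ge1$ and $\lambda>0$. From a common start $\mathbf x_*^0=\mathbf x_\phi^0=\mathbf x$, define, for $0\le k<m$,

$$
\mathbf x_*^{k+1}=\mathbf x_*^k+\lambda\nabla g(\mathbf x_*^k),
\qquad
\mathbf x_\phi^{k+1}=\mathbf x_\phi^k+\lambda\nabla g_\phi(\mathbf x_\phi^k). \tag{3}
$$

As in the original setting, the iterates are understood to lie in $\mathfrak X$. Our two questions can now be made precise.

**Q1.** Can $g(\mathbf x_*^m)$ and $g(\mathbf x_\phi^m)$ be compared using only the two sequences in Eq. (3)?

**Q2.** What is the smallest multiple of $\varepsilon$ that always bounds their difference?

## 3. Theoretical Analysis

This section answers **Q1** and then **Q2**.

**Performance Gap.** The two searches have regrets $\mathfrak R_g^m(\mathbf x)=g(\mathbf x_*)-g(\mathbf x_*^m)$ and $\mathfrak R_{g_\phi}^m(\mathbf x)=g(\mathbf x_*)-g(\mathbf x_\phi^m)$. The optimal value cancels when we subtract them.

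**Definition 3.1.** The performance gap at the start $\mathbf x$ is

$$
\mathfrak G_{m,\lambda}(\mathbf x)\triangleq\big|\mathfrak R_g^m(\mathbf x)-\mathfrak R_{g_\phi}^m(\mathbf x)\big|=\big|g(\mathbf x_*^m)-g(\mathbf x_\phi^m)\big|, \tag{4}
$$

and the worst-case gap is $\mathfrak G_{m,\lambda}\triangleq\sup_{\mathbf x}\mathfrak G_{m,\lambda}(\mathbf x)$.

**Theorem 3.2** (Risk bound of Hoang et al., 2024)**.** *If $g$ is $\ell$-Lipschitz and $\mu$-smooth, then every surrogate $g_\phi$ satisfies*

$$
\mathfrak G_{m,\lambda}\ \le\ m\lambda\ell\,(1+\lambda\mu)^{m-1}\,\varepsilon. \tag{5}
$$

*In particular, if $\lambda\le1/m$, then $\mathfrak G_{m,\lambda}\le\ell e^{\mu}\varepsilon$, a bound independent of $m$.*

The proof is in Appendix A. One step multiplies the distance between the searches by at most $1+\lambda\mu$ and adds at most $\lambda\varepsilon$. The bound $k\lambda\varepsilon(1+\lambda\mu)^{k-1}$ on that distance therefore passes from step $k$ to step $k+1$.

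The original proof inducts on the performance gap instead. Two points with similar target values can lead to very different outcomes, so the gap along one pair of searches does not control the next step. That proof must therefore restart the target search from surrogate iterates and prove separately that restarts are stable. Inducting on the distance removes both tasks, as Table 1 shows.

| | Hoang et al. (2024) | This paper |
|---|---|---|
| Inductions | 2 | 1 |
| Auxiliary lemmas | 1 | 0 |
| Search paths per start, once unrolled | $m+1$ | 2 |
| Conversions from distance to value | at every step | once, at the end |
| Supremum over starts | at every step | once, at the end |

*Table 1. Ingredients of the two proofs of Theorem 3.2.*

Turning to **Q2**, unrolling the same recursion gives a constant that cannot be improved. This result is not needed for Theorem 3.2.

**Theorem 3.3** (Optimal constant)**.** *Let $S_m\triangleq\sum_{j=0}^{m-1}(1+\lambda\mu)^j$. Under the hypotheses of Theorem 3.2,*

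$$
\mathfrak G_{m,\lambda}\ \le\ \lambda\ell\,S_m\,\varepsilon. \tag{6}
$$

*For all $\ell,\mu,\lambda>0$, $m\ge1$ and $0<\varepsilon\le\ell/S_m$, equality holds for some target and surrogate on $\mathbb R$.*

The proof is in Appendix B.

**Remark.** Theorem 3.3 also measures how tight Eq. (5) is. Let $q=1+\lambda\mu>1$. Bernoulli's inequality $q^m\ge1+m\lambda\mu$ gives

$$
S_m=\frac{q^m(1-q^{-m})}{\lambda\mu}\ \ge\ \frac{m\,q^m}{1+m\lambda\mu}.
$$

The constant in Eq. (5) is thus within a factor $1+m\lambda\mu$ of optimal. When $\lambda\le1/m$, this factor is at most $1+\mu$.

## 4. Extension to Value Matching

MATCH-OPT fits the target's values as well as its gradients. Our induction never involves function values, so value errors can be brought in after it has finished.

**Theorem 4.1** (Risk bound with value and gradient errors)**.** *In addition to the hypotheses of Theorem 3.2, suppose that $g_\phi$ is $\ell_\phi$-Lipschitz and that $\delta\triangleq\sup_{\mathbf x}|g(\mathbf x)-g_\phi(\mathbf x)|$ is finite. Then, for every $a\in[0,1]$,*

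$$
\mathfrak G_{m,\lambda}\ \le\ 2a\delta+m\lambda\big(\ell+a(\ell_\phi-\ell)\big)(1+\lambda\mu)^{m-1}\varepsilon. \tag{7}
$$

Theorem 4.1 of Hoang et al. (2024) has $2am\delta$ as its first term and omits the leading factor $\lambda$ from its second. Eq. (7) implies that statement whenever $\lambda\le1$, which includes their regime $\lambda\le1/m$. For $\lambda>1$, the factor cannot be omitted. Appendix C proves Eq. (7) and this last claim.

## 5. Related Work

The relevant literature falls into two groups.

**Guarantees for Offline Optimization.** Theorem 3.2 and its setting are due to Hoang et al. (2024), whose proof is the only earlier one we know for this statement. Fadhel et al. (2026) use the theorem to motivate gradient matching on small datasets. Lyu et al. (2026) analyze offline optimization through ranking errors.

**Error Propagation in Iterative Methods.** Recursions of the form $d_{k+1}\le qd_k+c$ are standard in the analysis of Euler's method, where their solution is often called the discrete Grönwall lemma. The restart argument also has a classical counterpart, known as Lady Windermere's fan (Hairer et al., 1993). In machine learning, Hardt et al. (2016) track the distance between two gradient runs, use the expansion factor $1+\lambda\mu$, and apply Lipschitz continuity at the end. We follow that plan. Orvieto and Lucchi (2019) use a similar induction for perturbed contractions.

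The closest general result is the compounding-error bound of Asadi et al. (2018, Theorem 1), which extends work of Venkatraman et al. (2015). It bounds the multi-step error of a Lipschitz model by its one-step error times a geometric sum. One could deduce Theorem 3.2 by checking that the gradient update is Lipschitz, invoking that bound, and estimating the sum. Appendix A merges these three stages by taking the desired estimate as its induction hypothesis.

Asadi et al. also note that their bounds are tight for linear models and rewards. Here a single function must both drive the search and score it. Our example therefore joins a quadratic piece to a linear one, a shape familiar from the worst-case functions of Drori and Teboulle (2014).

## 6. Conclusion

The risk bound behind gradient matching follows from one induction on the distance between the target and surrogate searches. The same one-step inequality gives the optimal constant and a bound that accounts for value errors.

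## Impact Statement

This work simplifies the proof of an existing guarantee. It uses no data and introduces no new algorithm.

## References

Asadi, K., Misra, D., and Littman, M. L. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018. arXiv:1804.07193.

Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014. arXiv:1206.3209.

Fadhel, A., Tran, T. H., Hoang, T. N., and Doppa, J. Black-box optimization from small offline datasets via meta learning with synthetic tasks. *AISTATS*, 2026. arXiv:2604.12325.

Hairer, E., Nørsett, S. P., and Wanner, G. *Solving Ordinary Differential Equations I: Nonstiff Problems*. Springer, 2nd edition, 1993.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

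Hoang, M., Fadhel, A., Deshwal, A., Doppa, J. R., and Hoang, T. N. Learning surrogates for offline black-box optimization via gradient matching. *ICML*, PMLR 235:18374–18393, 2024. arXiv:2503.01883.

Lyu, S.-H., Tan, R.-X., Xue, K., He, Y.-X., Huang, Y., Zhang, Q., and Qian, C. On the learnability of offline model-based optimization: A ranking perspective. arXiv:2603.04000, 2026.

Orvieto, A. and Lucchi, A. Shadowing properties of optimization algorithms. *NeurIPS*, 2019. arXiv:1911.05206.

Trabucco, B., Geng, X., Kumar, A., and Levine, S. Design-Bench: Benchmarks for data-driven offline model-based optimization. *ICML*, 2022.

Venkatraman, A., Hebert, M., and Bagnell, J. A. Improving multi-step prediction of learned time series models. *AAAI*, 2015.

## Appendix A. Proof of Theorem 3.2

*Proof.* Fix a start $\mathbf x$, and write $q=1+\lambda\mu\ge1$ and $d_k=\|\mathbf x_*^k-\mathbf x_\phi^k\|$. We claim that

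$$
d_k\ \le\ k\lambda\varepsilon\,q^{k-1}\qquad(0\le k\le m). \tag{8}
$$

Both sides vanish at $k=0$. If the claim holds at some $k<m$, the triangle inequality and Eqs. (1)–(3) give

$$
\begin{aligned}
d_{k+1}&\le d_k+\lambda\|\nabla g(\mathbf x_*^k)-\nabla g(\mathbf x_\phi^k)\|+\lambda\|\nabla g(\mathbf x_\phi^k)-\nabla g_\phi(\mathbf x_\phi^k)\|\\
&\le q\,d_k+\lambda\varepsilon\ \le\ k\lambda\varepsilon\,q^k+\lambda\varepsilon\ \le\ (k+1)\lambda\varepsilon\,q^k.
\end{aligned}\tag{9}
$$

Hence $\mathfrak G_{m,\lambda}(\mathbf x)\le\ell d_m\le m\lambda\ell q^{m-1}\varepsilon$ for every $\mathbf x$, which is Eq. (5). If $\lambda\le1/m$, then $m\lambda q^{m-1}\le e^{m\lambda\mu}\le e^\mu$. ∎

## Appendix B. Proof of Theorem 3.3

*Proof.* Keep the notation of Appendix A, and note that $S_0=0$ and $S_{k+1}=qS_k+1$.

**A. Upper bound.** Eq. (9) contains the inequality $d_{k+1}\le qd_k+\lambda\varepsilon$. By induction $d_k\le\lambda\varepsilon S_k$, so $\mathfrak G_{m,\lambda}(\mathbf x)\le\ell d_m\le\lambda\ell S_m\varepsilon$.

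**B. Equality.** Put $b=\ell/\mu$, so that $qb=b+\lambda\ell$. Define $g:\mathbb R\to\mathbb R$ by $g(0)=0$ and

$$
g'(x)=\max\big\{0,\ \min\{\mu x,\ \ell,\ \mu(qb+b-x)\}\big\}.
$$

This derivative is $\mu$-Lipschitz and takes values in $[0,\ell]$, so Eq. (1) holds. It vanishes beyond $qb+b$, so $g$ attains its maximum. Moreover,

$$
g'(x)=\mu x\ \text{ on }[0,b],\qquad g'(x)=\ell\ \text{ on }[b,qb].
$$

Choose a continuous, compactly supported function $w:\mathbb R\to[0,1]$ equal to $1$ on $[0,b]$. The surrogate

$$
g_\phi(x)=g(x)+\varepsilon\int_0^x w(t)\,\mathrm dt
$$

has gradient error exactly $\varepsilon$. On $[0,b]$, the target update is $x\mapsto qx$ and the surrogate update is $x\mapsto qx+\lambda\varepsilon$.

Start both searches at $q^{-m}b$. The target iterates are $q^{k-m}b$, and they end at $b$. For the surrogate, consider the positive numbers

$$
y_k=q^{k-m}b+\lambda\varepsilon S_k,
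$$

which satisfy $y_0=q^{-m}b$ and $y_{k+1}=qy_k+\lambda\varepsilon$. Since $\varepsilon S_m\le\ell$, we have $b\le y_m\le qb$. It follows that $y_k\le y_m/q\le b$ for all $k<m$, so the $y_k$ are exactly the surrogate iterates. As $g'=\ell$ on $[b,y_m]$, the gap at this start is

$$
g(y_m)-g(b)=\ell\,(y_m-b)=\lambda\ell S_m\varepsilon.
$$

Together with Part A, this gives equality in Eq. (6). ∎

## Appendix C. Proof of Theorem 4.1

*Proof.* We already know that $\mathfrak G_{m,\lambda}(\mathbf x)\le\ell d_m$. Replacing $g$ by $g_\phi$ at the two endpoints in Eq. (4) also gives

$$
\mathfrak G_{m,\lambda}(\mathbf x)\le2\delta+|g_\phi(\mathbf x_*^m)-g_\phi(\mathbf x_\phi^m)|\le2\delta+\ell_\phi d_m.
$$

Average these two bounds with weights $1-a$ and $a$, and apply Eq. (8). ∎

**Necessity of the factor $\lambda$.** Take the example of Appendix B with $m=1$ and $\lambda>1$. Its gap is $\lambda\ell\varepsilon$, and both $\delta$ and $\ell_\phi$ are finite. Without the leading factor $\lambda$, the right side of Eq. (7) would tend to $\ell\varepsilon<\lambda\ell\varepsilon$ as $a\to0$. The bound would therefore fail for small $a>0$.

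## Appendix D. Limitation

We claim no new technique for error propagation. Relative to the existing proof of Theorem 3.2, ours removes the restarted searches, the stability lemma and one of the two inductions. Relative to an adaptation of the textbook Euler analysis, the saving is modest: the recursion is never unrolled and no series is estimated.

Theorem 3.3 identifies the best constant among bounds that are linear in $\varepsilon$. It does not determine the exact worst-case gap when $\varepsilon>\ell/S_m$.
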